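# Constrained Markov Decision Processes with Hidden States: From a Finite Horizon to the Average Case

Claude

*Autonomous unpublished manuscript*

## 1. Preface

Average reward problems with constraints are usually solved by replacing an arbitrary policy with a simple one that keeps the same averages for ever. Ross and Varadarajan [9] do this for finite models by decomposition. Kurano and Huang [5] do it for compact models, assuming the Doeblin condition and a single ergodic class. A finite partially observed model, described by its posterior distributions, has the compactness and continuity required in [5], but in general not the recurrence.

For such models without constraints, Rosenberg, Solan and Vieille [8] proved that the $n$-stage values $v_n$ have a limit $v$ (see also [7], [11]). Chatterjee, Saona and Ziliotto [4] proved that $\epsilon$-optimal finite-state controllers exist, extending the case of constant $v$ in [12]. These results rest on compactness and bound neither the horizon nor the memory. Approximation procedures are known for special classes ([1], [3]). In general $v$ cannot be computed even approximately [6], so there is no computable rate for $|v_n-v|$ and no computable bound on the total memory.

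In this report we show that one half of the theory is nevertheless effective. We consider finite models with $d$ hidden states, rewards and costs in $[0,1]$, and positive transition probabilities at least $1/q$. No recurrence condition is imposed, and $v$ may depend on the initial distribution.

1. We give explicit numbers $N$ and $M$ with the following property. An expected average reward earned over $n\ge N$ steps can be kept for ever, up to $\epsilon$, **from the same initial distribution**, by switching to a controller with at most $M$ states. So only the transient part of an $\epsilon$-optimal policy escapes computable bounds.

2. For every initial distribution $\nu$ and all large $n$,
$$v_n(\nu)-v(\nu)\le C/\log^{(H)}n ,$$
where $\log^{(H)}$ is the $H$-fold iterated logarithm, $H=2d^2(d+1)^d$, and $C$ depends only on $d$ and $q$. For $d\ge9$, at least $\lfloor (d-1)/4\rfloor!$ logarithms are needed. The correct number of logarithms is therefore $d^{\Theta(d)}$.

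3. The same $N$ and $M$ serve for any number of constraints on expected averages, met up to $\epsilon$. For the sample path constraints of [5], an optimal pair exists whenever the problem is feasible, and attainable averages are characterized by finite-horizon problems. For these constraints no computable memory bound exists.

The configurations used in Section 4 are the super-supports of [4]. Separating hidden states by a bounded martingale is an idea familiar from the decomposition of nonhomogeneous Markov chains [10]. The main new step is an induction that replaces compactness.

## 2. Formulation

The model consists of finite sets $S$, $A$, $Y$ of hidden states, actions and signals, a law of motion $Q(x',y\mid x,a)$, a reward $r:S\times A\to[0,1]$ and costs $c_1,\dots,c_k:S\times A\to[0,1]$. Put $d=|S|$, and let $q\ge2$ be an integer such that every positive value of $Q$ is at least $1/q$.

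The initial state $X_0$ has distribution $\nu\in P(S)$. At time $t$ an action $\Delta_t$ is chosen, and $(X_{t+1},Y_{t+1})$ is drawn from $Q(\cdot\mid X_t,\Delta_t)$. A policy $\pi$ chooses $\Delta_t$, possibly at random, knowing only the earlier actions and signals. Expectation is written $E_\nu^\pi$, or $E_x^\pi$ when $X_0=x$.

Over finitely many steps, every policy is a mixture of nonrandomized policies, with weights independent of $\nu$. To see this, draw in advance an action for each observed history.

Let $b_t$ be the conditional distribution of $X_t$ given the observed history. With the matrices $Q_{a,y}(x,x')=Q(x',y\mid x,a)$, the row vector $b_{t+1}$ is proportional to $b_tQ_{\Delta_t,Y_{t+1}}$.

Let $R_n$ and $C_n^i$ be the averages of $r(X_t,\Delta_t)$ and $c_i(X_t,\Delta_t)$ over $0\le t<n$. As in [5], put
$$R(\nu,\pi)=\operatorname{ess\,inf}\ \liminf_n R_n,\qquad C_i(\nu,\pi)=\operatorname{ess\,sup}\ \limsup_n C^i_n .$$
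For $\alpha\in[0,1]^k$, let $U_\alpha$ be the set of pairs with $C_i(\nu,\pi)\le\alpha_i$ for all $i$.

$$\text{Problem (A):}\qquad\text{maximize } R(\nu,\pi)\quad\text{subject to }(\nu,\pi)\in U_\alpha .$$

A *controller* $\sigma$ is a nonrandomized policy with finitely many memory states and a specified initial one. The memory state determines the action. The memory state and the signal determine the next memory state. Hidden state and memory form a finite Markov chain, so all averages converge almost surely. For a nonnegative vector $b$ and for $\nu\in P(S)$, define
$$V(b,\sigma)=\sum_x b(x)E_x^\sigma\lim_nR_n,\qquad v(\nu)=\sup_\sigma V(\nu,\sigma),\qquad v_n(\nu)=\max_\pi E^\pi_\nu R_n .$$

For $0<\epsilon\le1$ we use the constants
$$K=d^2(d+1)^d,\quad H=2K,\quad N_0=\lceil 2(6d)^H/\epsilon\rceil,\quad N_{j+1}=q^{11N_j},\tag{2.1}$$
$$N=N(d,q,\epsilon)=N_H,\qquad M=(|Y|+1)^N.\tag{2.2}$$

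We also use the martingale strong law: martingale differences $D_u$ with $\sum_u ED_u^2/u^2<\infty$ satisfy $D_1+\dots+D_u=o(u)$ almost surely.

Section 3 proves the existence of an optimal pair. Section 4, which is independent of it, contains the main theorem. Section 5 applies that theorem to constraints, and Section 6 gives lower bounds.

## 3. Existence of an optimal pair

Let $G_n$ be the average of $g=(r,1-c_1,\dots,1-c_k)$ over the first $n$ steps, and let $G_\infty$ be its limit when it exists. For $z\in[0,1]^{k+1}$ define the shortfall
$$\psi_z(u)=\max_i\,(z_i-u_i)^+ .$$
It is convex and Lipschitz in $(z,u)$. A pair *attains* $z$ if $\psi_z(G_n)\to0$ almost surely. This means that $R(\nu,\pi)\ge z_0$ and $C_i(\nu,\pi)\le1-z_i$ for $i=1,\dots,k$.

Let $\mathcal D$ be a family of nonempty subsets of $S$. A nonrandomized $L$-step policy is *$(z,\epsilon)$-good for $D\in\mathcal D$* if

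(i) $E_x\psi_z(G_L)\le\epsilon$ for every $x\in D$;

(ii) $\operatorname{supp}b_L\in\mathcal D$ almost surely when $\operatorname{supp}b_0=D$.

Let $W(\mathcal D)$ be the set of $z$ such that, for each $\epsilon>0$, there is an $L$ for which every $D\in\mathcal D$ has such a policy.

**Lemma 3.1.** *The set $W(\mathcal D)$ is compact and convex. A vector $z$ is attained from $\nu$ if and only if $z\in W(\mathcal D)$ for some $\mathcal D$ containing $\operatorname{supp}\nu$. In that case a nonrandomized policy attains $z$, and for each $\epsilon>0$ some controller has $\psi_z(G_\infty)\le\epsilon$ almost surely.*

*Proof.* Closedness follows from the Lipschitz property. Convexity follows by concatenating good policies in rational proportions of time.

Suppose $z$ is attained from $\nu$. Attainment depends only on the support of the initial distribution. Let $\mathcal D$ be the family of supports from which $z$ can be attained, and let $\pi$ attain $z$ from $D\in\mathcal D$. After any observed history of positive probability, the continuation of $\pi$ attains $z$ from the posterior. So all posterior supports lie in $\mathcal D$.

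By bounded convergence, $\sum_{x\in D}E_x^\pi\psi_z(G_L)\le\epsilon$ for all large $L$. Some nonrandomized component of $\pi$ with positive weight satisfies the same inequality, and it is good. Thus $z\in W(\mathcal D)$, and all large $L$ can be used.

Conversely, let $z\in W(\mathcal D)$ with $\operatorname{supp}\nu\in\mathcal D$. Play successive blocks, using in block $u$ a $(z,\epsilon_u)$-good policy of length $L_u$ for the current support. The shortfall of the block average, multiplied by $L_u$, is at most $L_u$ and has conditional mean at most $\epsilon_uL_u$.

With $\epsilon_u=\epsilon$ and $L_u$ constant, this policy is a controller. The strong law and convexity give $\psi_z(G_\infty)\le\epsilon$. If instead $\epsilon_u\to0$ so slowly that $L_u=O(u^{1/4})$, they give $\psi_z(G_n)\to0$. ∎

There are finitely many families $\mathcal D$, so the attainable vectors form a compact set. Maximizing $z_0$ on it, subject to $z_i\ge1-\alpha_i$ for $i\ge1$, gives the following.

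**Theorem 3.1.** *If $U_\alpha\ne\emptyset$, Problem (A) has an optimal pair $(\nu^*,\pi^*)$ with $\pi^*$ nonrandomized. For each $\epsilon>0$, some controller $\sigma$ satisfies $R(\nu^*,\sigma)\ge R(\nu^*,\pi^*)-\epsilon$ and $C_i(\nu^*,\sigma)\le\alpha_i+\epsilon$ for all $i$.*

## 4. Switching to a controller of bounded size

Fix $0<\epsilon\le1$, take $N$ and $M$ from (2.2), and put
$$w(b)=\max\{V(b,\sigma):\ \sigma\text{ has at most }M\text{ memory states}\}.$$
On nonnegative vectors, $w$ is monotone and positively homogeneous, and $0\le w(b)\le\sum_xb(x)$.

**Theorem 4.1.** *For every pair $(\nu,\pi)$ and every $n\ge N$,*
$$E_\nu^\pi R_n\le\frac1n\sum_{t<n}E_\nu^\pi w(b_t)+\epsilon .\tag{4.1}$$

The proof uses two lemmas. Both sides of (4.1) are affine under mixtures, so we may assume that $\pi$ is nonrandomized. Stopping times refer to the filtration $\mathcal Y_t$ generated by $Y_1,\dots,Y_t$.

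**Configurations.** For $D\subset S$, let
$$D^{a,y}=\{x':\ Q(x',y\mid x,a)>0\text{ for some }x\in D\}.$$
An *$l$-configuration* is a tuple $B=(B^1,\dots,B^l)$ of disjoint nonempty subsets of $S$. Its union is written $[B]$. The tuple $B^{a,y}$ is defined componentwise and need not be a configuration. Let $\mathcal B(m,l)$ be the set of $l$-configurations with $|[B]|\le m$. It has at most $(d+1)^d$ elements.

Fix $\mathcal F\subset\mathcal B(m,l)$. An action $a$ is *safe* at $B\in\mathcal F$ if $B^{a,y}\in\mathcal F$ for every $y$ with $[B]^{a,y}\neq\emptyset$. A *path* is a finite, possibly empty, sequence of moves
$$(B,x)\to(B^{a,y},x'),\qquad a\text{ safe at }B,\quad Q(x',y\mid x,a)>0 .$$
The family $\mathcal F$ is *communicating* if, for all $B,B'\in\mathcal F$ and $x\in[B]$, some path from $(B,x)$ ends in the configuration $B'$.

**Lemma 4.1.** *Let $\mathcal F$ be communicating and $B\in\mathcal F$. Let $\pi'$ be a nonrandomized $T$-step policy that uses only safe actions when started at $B$. Suppose $\gamma_i\in[0,1]$ and $E_x^{\pi'}R_T\ge\gamma_i$ for all $i$ and $x\in B^i$. Then there is a controller $\sigma$ with at most $(|Y|+1)^{T+2K}$ states that begins by playing $\pi'$ and satisfies*
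$$V(\delta_x,\sigma)\ge\gamma_i-Kq^K/T\qquad(x\in B^i).$$

*Proof.* We first describe an attempt to return to $B$ from another configuration $B'\in\mathcal F$. Treat the states $x\in[B']$ in a fixed order. When the turn of $x$ comes, consider the current hidden states that are compatible with the attempt having started in $x$ and with the signals received since. If there are none, pass on. Otherwise select one of them, $x'$, and a shortest path to $B$ from the current configuration and $x'$. Play the actions of this path as long as the signals agree with it. Stop as soon as $B$ is reached.

A shortest path has fewer than $d(d+1)^d$ moves, so an attempt takes at most $K$ steps.

Suppose the attempt starts in hidden state $x$. Take any run of positive probability up to the turn of $x$. Either it has already reached $B$, or the selected $x'$ is the end of a run from $x$ with positive probability and the same signals. In the second case, continue that run along the selected path. In both cases a run of at most $K$ steps succeeds, so the attempt succeeds with probability at least $q^{-K}$. Repeated attempts reach $B$ in expected time at most $\kappa=Kq^K$, with geometric tails.

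Let $\sigma$ alternate between playing $\pi'$ and returning to $B$. It stores the signals of the current play or attempt, and the configuration in which the attempt began. This requires at most
$$(|Y|+1)^T+K(|Y|+1)^K\le(|Y|+1)^{T+2K}$$
states.

A hidden state starting in $B^i$ always lies in the $i$th part of the current configuration. Given the past, each cycle therefore has expected reward at least $T\gamma_i$ and expected length at most $T+\kappa$. By the strong law the average reward is at least $T\gamma_i/(T+\kappa)\ge\gamma_i-\kappa/T$. ∎

**Types.** Put
$$\xi_t=\sum_xb_t(x)r(x,\Delta_t)-w(b_t)\in[-1,1].$$
For a bounded stopping time $\tau$, the *excess* of the triple $(\nu,\pi,\tau)$ is $E^\pi_\nu\sum_{t<\tau}\xi_t$.

Let $1\le l\le m\le d$, $\emptyset\ne\mathcal F\subset\mathcal B(m,l)$ and $s\in\{0,1\}$. The triple has *type* $(m,l,\mathcal F,s)$ if there is a $B_0$ with $[B_0]=\operatorname{supp}\nu$ such that the process $B_{t+1}=B_t^{\Delta_t,Y_{t+1}}$ satisfies the following almost surely, for all $t<\tau$:

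(i) $B_t\in\mathcal F$;

(ii) if $s=0$, then $\Delta_t$ is safe at $B_t$.

Note that $[B_t]=\operatorname{supp}b_t$.

The *rank* of a type is the position of $(m,-l,|\mathcal F|,s)$ among all such quadruples in increasing lexicographic order. Ranks lie between $1$ and $H$. Every triple has the type $(d,1,\mathcal B(d,1),1)$.

Let $e_j(n)$ be the supremum of $0$ and the excesses of all triples with $\tau\le n$ that have a type of rank at most $j$. In particular $e_0(n)=0$. We have to prove that $e_H(n)\le\epsilon n$ for $n\ge N$.

**Lemma 4.2.** *Let $j\ge1$, and let $L\ge K$ be an integer with $q^{11L}\le N$. For $n\ge q^{11L}$,*
$$\frac{e_j(n)}n\le\frac{6d\,e_{j-1}(L)+8}{L}.$$

*Proof.* Take a triple with $1\le\tau\le n$ and a type $(m,l,\mathcal F,s)$ of rank at most $j$. Put
$$e=e_{j-1}(L),\qquad\beta=\frac{q^{-L}}{dL},\qquad T=q^{10L}.$$
Since $L\ge2$ and $d^2\le L\le q^L$, we have
$$3dL^5/\beta\le T,\qquad Kq^K+L\le T/L,\qquad T\le n/L.\tag{4.2}$$

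Divide time into blocks of length $L$. At most $2n/L$ blocks begin before $\tau$. In each we define consecutive *stages*, separated by stopping times. All stages are cut off at the end of the block or at $\tau$, whichever comes first. The block is *complete* if its last stage ends at a time $\theta$ strictly before this cutoff.

Conditionally on the signals at its beginning, a stage is itself a triple. If it is empty or has a type of lower rank, its conditional excess is at most $e$.

*The first stage.* Let the block begin at $t_0$. Obtain $b'$ from $b_{t_0}$ by setting to zero all coordinates smaller than $1/(dL)$. This removes mass at most $1/L$.

For a signal word $\mathbf y$ received after $t_0$, let $Q_{\mathbf y}$ be the corresponding product of matrices, and let $a_{\mathbf y}$ be the next action. The first stage lasts until $b'Q_{\mathbf y}$ and $b_{t_0}Q_{\mathbf y}$ have the same support. Its conditional excess is
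$$\sum_{\mathbf y}\bigl[b_{t_0}Q_{\mathbf y}\,r(\cdot,a_{\mathbf y})-w(b_{t_0}Q_{\mathbf y})\bigr],$$
summed over the words at which the stage is still running.

Replace $b_{t_0}$ by $b'$ in this sum. The reward terms decrease by at most $L\cdot(1/L)=1$ in total, and the terms $-w$ do not decrease. At every word in the sum, $b'Q_{\mathbf y}$ has at most $m-1$ positive coordinates. So, if the stage is nonempty, the new sum is the mass of $b'$ times the excess of a triple of type $(m-1,1,\mathcal B(m-1,1),1)$. The first stage therefore has conditional excess at most $e+1$.

Let $t_1$ be the end of the first stage. Once the two supports agree, they continue to agree. Hence, for $t\ge t_1$ before the cutoff, every $x\in\operatorname{supp}b_t$ is reached along the observed signals from a state of weight at least $1/(dL)$. Normalization only increases weights, so $b_t(x)\ge q^{-(L-1)}/(dL)$. At these times,
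$$b_t(x)\,Q(x',y\mid x,\Delta_t)\ \text{ is either }0\text{ or at least }\beta.\tag{4.3}$$

The remaining stages depend on the type.

*Case 1: $s=1$.* The second and last stage lasts until the first time at which $\Delta_t$ is not safe at $B_t$. It has type $(m,l,\mathcal F,0)$.

In a complete block, (4.3) shows that $B_{\theta+1}\notin\mathcal F$ with conditional probability at least $\beta$. When this happens, $\tau=\theta+1$. These events are disjoint for different blocks, so the expected number of complete blocks is at most $1/\beta$.

*Case 2: $s=0$ and $\mathcal F$ is not communicating.* Fix $B,B'\in\mathcal F$ and $x\in[B]$ with no path from $(B,x)$ to $B'$. The second stage lasts until $B_t=B'$. The third and last stage lasts until $B_t=B$. When nonempty, they have types $(m,l,\mathcal F\setminus\{B'\},1)$ and $(m,l,\mathcal F\setminus\{B\},1)$.

In a complete block, $X_\theta=x$ with conditional probability at least $\beta$. When this happens, $B'$ does not occur again before $\tau$, so no later block is complete. Again the expected number of complete blocks is at most $1/\beta$.

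In both cases the stages cover $[0,\tau)$ except for at most $L$ steps in each complete block. By (4.2) the excess is at most
$$\frac{2n}L(3e+1)+\frac L\beta\le\frac nL(6e+3).$$

*Case 3: $s=0$ and $\mathcal F$ is communicating.* Every element of $\mathcal F$ has a safe action. This follows from communication if $|\mathcal F|\ge2$, and from $\tau\ge1$ otherwise. Also $B_\tau\in\mathcal F$. We may therefore change $\pi$ from time $\tau$ on so that it always uses safe actions. The excess is unchanged.

*(a) The stages.* Along the observed signals form an undirected graph. Its vertices are the pairs $(x,t)$ with $t\ge t_1$ and $x\in[B_t]$. Join $(x,t)$ to $(x',t+1)$ when $Q(x',Y_{t+1}\mid x,\Delta_t)>0$. Partition $[B_t]$ into *cells*, putting two states in the same cell if they are connected in the part of the graph between times $t_1$ and $t$.

An edge from $B_t^i$ ends in $B_{t+1}^i$, so each cell lies in one part of $B_t$. Hence there are at least $l$ cells.

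The image of a cell at time $t$ lies in a single cell at time $t+1$, and these images cover $[B_{t+1}]$. So the number of cells never increases. If it stays the same, the images are nonempty and disjoint, and they are the new cells.

For $l'=d,d-1,\dots,l+1$ in turn, let a stage last until there are fewer than $l'$ cells. If this stage is nonempty, the cells show that it has type $(m,l',\mathcal B(m,l'),1)$, which has lower rank. There are at most $d$ stages in all. In a complete block, each $B^i_\theta$ is a single cell.

*(b) Complete blocks are rarely bad.* For $x\in[B_t]$, define
$$h_t(x)=E\Bigl[\frac1T\sum_{u=t}^{t+T-1}r(X_u,\Delta_u)\Bigm|\mathcal Y_t,\ X_t=x\Bigr],\qquad Z_t=h_t(X_t).$$
Given all states and signals up to time $t$, the mean of $Z_{t+1}-Z_t$ has absolute value at most $1/T$. Since $0\le Z_t\le1$,
$$E(Z_{t+1}-Z_t)^2\le EZ_{t+1}^2-EZ_t^2+2/T .$$
Summing gives
$$\sum_{t<n}E(Z_{t+1}-Z_t)^2\le3n/T.\tag{4.4}$$

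Let $\Gamma_t$ be the sum of $(h_{t+1}(x')-h_t(x))^2$ over the edges between times $t$ and $t+1$. At the times covered by (4.3), each edge is the actual transition with conditional probability at least $\beta$ given $\mathcal Y_{t+1}$. At these times,
$$\beta\,\Gamma_t\le E[(Z_{t+1}-Z_t)^2\mid\mathcal Y_{t+1}].\tag{4.5}$$

Call a complete block *bad* if $h_\theta$ varies by more than $1/L$ on some $B_\theta^i$. Two states of $B^i_\theta$ are joined by a simple path in the graph with fewer than $dL$ edges. By the Cauchy–Schwarz inequality, a bad block satisfies
$$L^{-2}\le dL\sum_{t_1\le t<\theta}\Gamma_t .$$
By (4.4), (4.5) and (4.2), the expected number of bad blocks is at most
$$\frac{3dL^3n}{\beta T}\le\frac n{L^2}.\tag{4.6}$$

*(c) Windows.* If a block is complete and not bad, call $[\theta,\theta+T)$ its *window*. Condition on $\mathcal Y_\theta$, and put
$$\gamma_i=\min_{x\in B_\theta^i}h_\theta(x),\qquad\bar\gamma=\sum_ib_\theta(B_\theta^i)\gamma_i .$$
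The expected total reward in the window is at most $T(\bar\gamma+1/L)$.

Apply Lemma 4.1 to the next $T$ steps of $\pi$. The resulting controller $\sigma$ has at most $M$ states, because $T+2K\le q^{11L}\le N$, and it agrees with $\pi$ in the window. For $t$ in the window, let $\sigma_t$ be $\sigma$ started in the memory state that it has at time $t$. A limiting average is unchanged by a shift of time, so
$$E[w(b_t)\mid\mathcal Y_\theta]\ge E[V(b_t,\sigma_t)\mid\mathcal Y_\theta]=V(b_\theta,\sigma)\ge\bar\gamma-Kq^K/T .$$
The conditional excess of the window is therefore at most $T/L+Kq^K$.

*(d) Summation.* Go through the blocks in order, starting with the first. After a block that is incomplete or bad, use the next block. After any other block, use its window, and then the first block that begins at or after the end of the window. Whether a block is used is known at its beginning, and whether its window is used is known at $\theta$. So all the conditional estimates above apply.

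The interval $[0,\tau)$ is covered, without overlap, by the stages of used blocks, the remainders of used bad blocks, the used windows, and a gap of fewer than $L$ steps after each used window. At most $2n/T$ windows are used. Only the last can extend beyond $\tau$, which causes an error of at most $T$. By (4.6) and (4.2), the excess is at most
$$\frac{2n}L(de+1)+\frac nL+\frac{2n}T\Bigl(\frac TL+Kq^K+L\Bigr)+T\le\frac nL(2de+8).\qquad∎$$

*Proof of Theorem 4.1.* Let $f_j=\sup_{n\ge N_j}e_j(n)/n$, so that $f_0=0$. Lemma 4.2 with $L=N_{j-1}$ gives $f_j\le6d\,f_{j-1}+8/N_0$ for $1\le j\le H$. Hence
$$f_H\le\frac8{N_0}\cdot\frac{(6d)^H}{6d-1}\le\frac{2(6d)^H}{N_0}\le\epsilon .\qquad∎$$

**Corollary 4.1.** *For every $\nu$ and $n\ge N$, some controller $\sigma$ satisfies $V(\nu,\sigma)\ge v_n(\nu)-\epsilon$. After fewer than $n$ steps it continues as a controller with at most $M$ states. Consequently $v_n\to v$, and*
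$$v(\nu)-\epsilon\le\sup_{\pi,\,t}E^\pi_\nu w(b_t)\le v(\nu).\tag{4.7}$$

*Proof.* Take a nonrandomized $\pi$ that is optimal for $n$ steps. By (4.1), some $t<n$ has $E^\pi_\nu w(b_t)\ge v_n(\nu)-\epsilon$. Play $\pi$ for $t$ steps, and then a controller that achieves $w(b_t)$. The whole policy is a controller with average reward $E^\pi_\nu w(b_t)$.

The same construction gives the right inequality of (4.7). Clearly $\liminf_n v_n\ge v$, and the remaining assertions follow. ∎

This recovers the convergence in [8] and the finite memory theorem of [4]. The function $w$ is a maximum of finitely many linear functions and can be computed from rational data. So (4.7) reduces the average problem to a terminal reward problem, as the decomposition of [9] does for observed states.

**Corollary 4.2.** *For every $\nu$, whenever $\log^{(H)}n$ is defined and positive,*
$$v_n(\nu)-v(\nu)\le\frac{66\,(6d)^H\log q}{\log^{(H)}n}.$$

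*Proof.* Let $\epsilon$ be the right side. We may assume $\epsilon\le1$. With $a=11\log q$ we have $\log(2aN_j)\le2aN_{j-1}$. Hence
$$\log^{(H)}N_H\le2aN_0\le6a(6d)^H/\epsilon=\log^{(H)}n .$$
So $n\ge N$, and Corollary 4.1 applies. ∎

## 5. Constraints and state-wise mixed switching

We first treat expected averages. The switching rule below is the counterpart of the state-wise mixed kernels of [5], with posteriors as states and controllers as actions.

**Theorem 5.1.** *Let $n\ge N$, and let $(\nu,\pi)$ be any pair. There is a kernel $\Phi(\cdot\mid b)$, concentrated for each $b$ on at most $k+1$ controllers with at most $M$ states, with the following property. Let $\pi'$ follow $\pi$ until an independent time $\theta$, uniform on $\{0,\dots,n-1\}$, and then use a controller drawn from $\Phi(\cdot\mid b_\theta)$. Then*
$$E_\nu^{\pi'}\lim_tR_t\ge E^\pi_\nu R_n-\epsilon,\qquad E_\nu^{\pi'}\lim_tC^i_t\le E_\nu^\pi C^i_n+\epsilon\quad(i=1,\dots,k).$$

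*Proof.* The posterior $b_\theta$ takes finitely many values. As $\Phi$ ranges over all kernels on controllers with at most $M$ states, the vectors $E_\nu^{\pi'}G_\infty$ form a polytope $\mathcal P$. For each probability vector $\lambda\in\mathbb R^{k+1}$, Theorem 4.1 with the reward $\lambda\cdot g$ gives
$$\max_{u\in\mathcal P}\lambda\cdot(u-E_\nu^\pi G_n)\ge-\epsilon .$$
By the minimax theorem, one $u\in\mathcal P$ works for all $\lambda$. Its kernel satisfies the stated inequalities.

For each $b$, now maximize the reward over mixtures of controllers that have the same $k$ costs as $\Phi(\cdot\mid b)$. This linear program has $k+1$ equations, so a basic optimal solution uses at most $k+1$ controllers. ∎

For sample path constraints, a hypothesis on $G_n$ alone cannot suffice. Suppose that $g=(1,0)$ in one state, $g=(0,1)$ in another, and one may pass only from the first to the second. Then $G_n=(\frac12,\frac12)$ is possible for every even $n$, but this vector is not attained. We therefore use block averages. Let $G^{(j)}$ be the average of $g$ over $jL\le t<(j+1)L$.

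**Theorem 5.2.** *Let $L\ge1$ and $n\ge N(d,q^L,\epsilon)$, and suppose that*
$$\frac1n\sum_{j<n}E_\nu^\pi\psi_z(G^{(j)})\le\delta.\tag{5.1}$$
*Then some controller $\sigma$ satisfies $E_\nu^\sigma\psi_z(G_\infty)\le\delta+\epsilon$. From a suitable hidden state and memory state, it satisfies $\psi_z(G_\infty)\le\delta+\epsilon$ almost surely.*

*Proof.* Form a model with the same hidden states in which one step stands for $L$ original steps. Its actions are the nonrandomized $L$-step policies $\varpi$, its signals are the words in $Y^L$, and its reward is $1-E_x^{\varpi}\psi_z(G_L)$. Its positive transition probabilities are at least $q^{-L}$.

The policy $\pi$ induces a policy of this model with $n$-stage reward at least $1-\delta$. Corollary 4.1 gives a controller with average reward at least $1-\delta-\epsilon$, and this defines a controller of the original model. Convexity of $\psi_z$ and bounded convergence give the first assertion.

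The limit $G_\infty$ is constant on each recurrent class of the chain of hidden and memory states. Starting in a class with the least shortfall gives the second assertion. ∎

**Corollary 5.1.** *Let $\delta_L(z)$ be the minimum over all pairs of the left side of (5.1), with $n=N(d,q^L,1/L)$. Then some pair attains $z$ if and only if $\delta_L(z)\to0$.*

*Proof.* If $z$ is attained, repeat the good policies found in the proof of Lemma 3.1, which exist for all large $L$. The converse follows from Theorem 5.2 and the compactness of the attainable set. ∎

## 6. Lower bounds

**Theorem 6.1.** *For every $p\ge2$ there are a model with $4p+1$ hidden states, an initial distribution $\nu$ and a constant $c>0$ such that, for all large $n$,*
$$v_n(\nu)-v(\nu)\ge c/\log^{(p!)}n .$$

*Proof.* We use rewards in $[-1,1]$. Replacing $r$ by $(1+r)/2$ only halves the difference.

*The model.* Let $\varphi_1,\dots,\varphi_J$, where $J=p!$, be the permutations of $\{1,\dots,p\}$. There are $2p$ positions, $(i,\mathrm{left})$ and $(i,\mathrm{right})$. We say that $(i,\mathrm{left})$ and $(\varphi_j(i),\mathrm{right})$ have *$j$-index* $i$. A hidden state is either a position together with a bit, or an absorbing trap with reward $0$ and a blank signal. The actions are as follows.

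- *Wait* keeps the position, gives reward $0$ and emits a blank. A bit $1$ becomes $0$ with probability $1/2$, and a bit $0$ is unchanged.
- *Go$_j$*, for $1\le j\le J$, acts on a position of $j$-index $i$ as follows. If the bit is $0$, it gives reward $\rho_i$, signals success and sets $j'=1$. If the bit is $1$, it gives reward $0$, signals failure and sets $j'=j+1$. If $j'=J+1$, the next state is the trap. Otherwise the bit becomes $1$, and the new position is uniform on the two positions of $j'$-index $i$.

The *level* is the latest value of $j'$, and is initially $1$. It is determined by the observed history.

Choose a probability vector $\lambda^0\in\mathbb R^p$ with distinct entries. Under $\nu$ the bit is $1$, and each position of $1$-index $i$ has mass $\lambda_i^0/2$. By strict convexity of the Euclidean norm,
$$\eta=\max_{\varphi\ne\mathrm{id}}\bigl\|\tfrac12(\lambda^0+\lambda^0\circ\varphi)\bigr\|<\|\lambda^0\| .$$
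Put $\rho_i=\lambda_i^0-\eta\|\lambda^0\|$ and $\rho^*=\rho\cdot\lambda^0>0$.

Given the observed history, at level $j\le J$ the position is independent of the bit. It has mass $\lambda_i/2$ on each position of $j$-index $i$, for some probability vector $\lambda$. Waiting and Go$_j$ preserve $\lambda$. Call Go$_h$ with $h\ne j$ a *mistake*. It replaces $\lambda$ by $\frac12(\lambda+\lambda\circ\varphi_j^{-1}\circ\varphi_h)$.

A success has conditional expected reward $\rho\cdot\lambda$, with the updated $\lambda$. Before any mistake this equals $\rho^*$. From the first mistake on, $\|\lambda\|\le\eta$, so $\rho\cdot\lambda\le0$ by the Cauchy–Schwarz inequality.

*The limit value is $0$.* Waiting gives $0$. For any controller, consider the finite chain of level, bit and memory, absorbed at the trap or at the first mistake. It is enough to show that no recurrent class of this chain produces successes.

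Suppose one does. It contains a state with level $1$ and bit $1$. Take a state of the class with bit $1$ and the largest possible level $j$. From there the controller waits a fixed finite number of steps and then goes, without a mistake. With positive probability the bit is still $1$. The chain then reaches the trap, or level $j+1$ with bit $1$. This is a contradiction, so $v(\nu)=0$.

*The $n$-stage value.* For large $n$, put $t_1=\lceil\log_2^{(J)}n\rceil$ and $t_{j+1}=2^{t_j}$. Then $t_{J+1}\ge n$. At level $j$, wait $t_j$ steps and play Go$_j$. This makes no mistakes, and it fails at level $j$ with probability $1/t_{j+1}$.

A *round* runs from level $1$ to the next success or the trap. It ends in the trap with probability at most $1/n$. Its expected length is at most
$$t_1+1+\sum_{j=2}^J\frac{t_j+1}{t_j}\le t_1+2J .$$
Let $u=\lfloor n/(4(t_1+2J))\rfloor$. The first $u$ rounds take more than $n$ steps with probability at most $1/4$, and they reach the trap with probability at most $1/4$. Hence $v_n(\nu)\ge\rho^*u/(2n)$, which is of order $1/\log^{(J)}n$. ∎

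Adding unreachable states and using Corollary 4.2, we obtain the number of logarithms.

**Corollary 6.1.** *Let $H^*(d)$ be the least $h$ such that $(v_n(\nu)-v(\nu))^+=O(1/\log^{(h)}n)$ for every finite model with $d$ hidden states and every $\nu$. For $d\ge9$,*
$$\lfloor(d-1)/4\rfloor!\ \le\ H^*(d)\ \le\ 2d^2(d+1)^d .$$

Finally, the memory bound of Theorem 5.1 has no counterpart for Problem (A). We use the following theorem, due to Condon and Lipton, in the form given in [6]. Suppose a probabilistic finite automaton with rational data either accepts some word with probability greater than $2/3$, or accepts every word with probability at most $1/3$. No algorithm decides which case holds.

**Theorem 6.2.** *For feasible problems with rational data and $k=1$, no algorithm computes the value of Problem (A) within $1/10$. No computable function of the data and $\epsilon$ bounds the size of the smallest controller as in Theorem 3.1.*

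*Proof.* Given an automaton, add four states $(i,\mathrm{accept})$ and $(i,\mathrm{reject})$, $i=1,2$. There is a single signal. The actions are the letters, Stop$_1$, Stop$_2$ and Restart.

On automaton states, letters act as in the automaton, and Stop$_i$ leads to $(i,\mathrm{accept})$ or $(i,\mathrm{reject})$ according to whether the state is accepting. Restart always leads to the initial state of the automaton. The other actions leave the added states fixed. Let $r$ be the indicator of $(1,\mathrm{accept})$, let $1-c_1$ be the indicator of $(2,\mathrm{accept})$, and let $\alpha_1=0.99$. Staying in $(2,\mathrm{accept})$ is feasible.

Suppose a word is accepted with probability greater than $2/3$. Repeatedly restart, read this word and stop, alternating Stop$_1$ and Stop$_2$, with long rests in the ratio $98:2$. This gives $R\ge0.65$ and $C_1\le0.99$.

In the other case, a pair with $R>0$ and $C_1<1$ visits both added accepting states, so it restarts almost surely. After a restart, the expected reward at any time, given the actions, is at most $1/3$. Fatou's lemma gives $R\le1/3$.

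An approximation within $1/10$ would distinguish the two cases. So would a computable memory bound for $\epsilon=0.001$, because one could search the finitely many controllers and initial states for a pair with $R>1/2$ and $C_1<1$. ∎
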